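\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathds{1}}
\newcommand{\IO}{I_{\Omega}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Drought Despite Dependence:\\ Only the Last Few Bits Are Sure to Help Your Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the algorithmic search framework, success is bounded above by the information available about the target. We ask the converse question: how much information \emph{guarantees} an improvement over blind search? Let the target occupy a small fraction $p$ of the search space and let $\IO=\log(1/p)$. For sufficiently large target sets, and for every $\eps$ down to any fixed power of $p$, we show that the least uncertainty a resource can leave while improving search by at most a fraction $\eps$ is $(1-\eps)(\IO+2\Lambda)+O(\log^2\Lambda)$ bits, where $\Lambda=\log(\IO+1/\eps)$. The same formula governs the expected search time and the probability of failure within a budget of order $1/p$. A resource can therefore reveal all but a vanishing fraction of the bits of a target and be almost worthless. However, any resource that narrows the target to $M$ candidates, with $1/p\ll M\le p^{-O(1)}$, yields an improvement of at least $(pM)^{-1/2-o(1)}$, no matter how the candidates overlap. The exponent is optimal.
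\end{abstract}

\section{Introduction}

\textbf{NORTHPORT, Customs House.} One crate in every million at the harbor holds contraband, and opening a single such crate will secure a warrant. The inspector is preparing to open crates at random when an informant offers her the smugglers' ledger. It lists possible loading plans, one of which was used. Compared with the number of ways the cargo could have been loaded, the list is tiny, so the ledger contains nearly all the information there is. The informant prices it accordingly. Before seeing its contents, can she be sure that it will save her any work?

Her situation fits the search framework of Monta\~nez~\cite{famine}. A \textbf{target set} $T$ of $k$ elements is hidden in a \textbf{search space} $\Omega$ of $n$ elements, and an algorithm consults an \textbf{information resource} $F$ while choosing its queries. The Success Under Dependence theorem of~\cite{famine} bounds the expected per-query probability of success by
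\begin{equation}\label{eq:source}
q\le\frac{I(T;F)+D(P_T\|\mathcal U_T)+1}{\IO},
\end{equation}
where $\IO=\log(n/k)$ and $\mathcal U_T$ is uniform on the $k$-sets. About $\IO$ bits are thus necessary for reliable success, and the discussion of classification in~\cite{famine} suggests that they also suffice when used perfectly. Yet specifying a target set takes at least $k\IO$ bits, and the searcher does not choose which of them she receives. This leads to our question:
\begin{quote}
\emph{How much must a resource reveal about the target before it is certain to be useful?}
\end{quote}
The answer is nearly everything. We determine the uncertainty that may remain, with sharp first- and second-order terms.

\section{Contributions}

Our main result is a converse to (\ref{eq:source}), valid for every joint distribution of target and resource (Theorem~\ref{thm:gain}). A matching construction (Theorem~\ref{thm:drought}) shows that both of its leading terms are optimal. We also find, up to a subpolynomial factor in $1/\eps$, the length of the shortest list of candidate targets that improves search by at most $\eps$ (Theorem~\ref{thm:list}).

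Later work extends (\ref{eq:source}) to other performance measures~\cite{sam}, still as an upper bound on success. It is also known that much information need not imply much decision value; see~\cite{tuisov} for a recent treatment in search. Guarantees in our direction are classical for $k=1$. Feder and Merhav~\cite{fm} treat a single guess, and McEliece and Yu~\cite{my} show that $1+(n-1)H/(2\log n)$ guesses suffice on average when the entropy is $H$. For $k=1$ the candidate targets are disjoint, and it is optimal to try them in order of probability. For larger $k$ they overlap, and optimal search becomes maximum coverage or min-sum set cover~\cite{flt}. The shortest list that is useless for a \emph{single} query appears in a storage design problem~\cite{zhu}. Our lists must resist every combination of about $n/k$ queries.

The closest techniques come from work on beating a random assignment when each variable occurs in at most $D$ constraints. General methods give gains on the scale $1/D$~\cite{hastad}, which cannot be improved for cuts in disjoint cliques. Gains of order $1/\sqrt D$ are known for triangle-free instances and for parity constraints of odd arity~\cite{shearer,barak}. Similar obstacles arise for hypergraph cuts~\cite{cfks}. With $M$ candidate targets, the role of $D$ is played by $Mk/n$, and we obtain the square-root exponent with no assumption on overlaps.

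We borrow from~\cite{shearer,barak} the idea of following a random round with a biased one. The step we believe to be new is a recursion for the probability that the target contains several given elements (Lemmas~\ref{lem:step} and~\ref{lem:flat}). Its starting point yields only the exponent $1$, and iteration drives the exponent to $1/2$. The resulting term $2\log(1/\eps)$ recalls the entropy loss of extractors~\cite{rt}, although here the only tests available are query sets, and only deviations in one direction count. The matching construction is a standard use of random sampling.

\section{Search Framework}

\subsection{The Search Problem}

Let $p=k/n$ and $\IO=\log(1/p)$, with $\log$ taken to base two. The pair $(T,F)$ has an arbitrary joint distribution, where $T$ is a $k$-subset of $\Omega$ and $F$ ranges over a finite set of bit strings. Since
\begin{equation}\label{eq:identity}
I(T;F)+D(P_T\|\mathcal U_T)=\log\binom nk-H(T\mid F),
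\end{equation}
fixing the numerator of (\ref{eq:source}) is the same as fixing the \textbf{residual uncertainty} $H(T\mid F)$. We call the distribution of $T$ given a value of $F$ a \textbf{posterior}.

\subsection{The Search Algorithm}

A resource that cannot be read guarantees nothing. We therefore give the algorithm all of $F$ at initialization, as in the learning examples of~\cite{famine}. The algorithm may be tailored to the joint distribution, and its computation is unrestricted. A search succeeds when it first queries an element of $T$, and $\tau$ denotes the index of that query. Telling the algorithm whether each query succeeded would change nothing, since every answer before time $\tau$ is negative.

\section{Measuring Performance}

For the per-query measure our question has an elementary answer. Querying an element of the most probable target gives $q\ge2^{-H(T\mid F)}$, by Jensen's inequality. Conversely, if $k$ divides $n$, let $F$ be a random partition of $\Omega$ into $k$-sets and let $T$ be a random part. Then $H(T\mid F)=\IO$, and every algorithm guided by $F$ alone has $q=p$.

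That partition is nevertheless useful: visiting each part once roughly halves the search time. We therefore measure the success of the whole search. As in~\cite{famine}, the baseline is uniform sampling with replacement. Define
\begin{align*}
\adv_r&=1-\frac{\min_{\mathcal A}\Pr(\tau>r)}{(1-p)^r},\\
\adv_\infty&=1-p\,\min_{\mathcal A}\E[\tau],
\end{align*}
with minima over all algorithms. These \textbf{advantages} are the relative reductions in failure probability after $r$ queries and in expected search time. Each lies in $[0,1]$ and equals the average of the advantages of the posteriors.

\emph{Conventions.} Fix $t>0$ and $a\ge1$, and set $r=\lfloor t/p\rfloor$. Every result holds with $\adv$ read as $\adv_r$, and also with $\adv$ read as $\adv_\infty$. Positive constants $c,C$ may change between occurrences. They, and the constants in $O(\cdot)$, depend only on $t$ and $a$. Targets are sparse, meaning that $p$ is below a sufficiently small constant depending only on $t$ and $a$.

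\section{Main Results}

Proofs are deferred to the Appendix. For $0<\eps\le1$ we write
\[
\Lambda=\log(\IO+1/\eps).
\]

\subsection{Guaranteed Gain}

\begin{thm}[Guaranteed Gain]\label{thm:gain}
Let $p^a\le\eps\le1$. Every joint distribution with $\adv\le\eps$ satisfies
\[
H(T\mid F)\ge(1-\eps)(\IO+2\Lambda)-O(\log^2\Lambda).
\]
\end{thm}

Once the residual uncertainty falls below this level, some algorithm has advantage greater than $\eps$, whatever the resource happens to say.

\subsection{Drought Despite Dependence}

\begin{thm}[Drought Despite Dependence]\label{thm:drought}
Let $0<\eps\le1$ and $k\ge C(\IO+1/\eps)$. There is a joint distribution with $T$ uniform, $\adv\le\eps$ and
\[
H(T\mid F)\le(1-\eps)(\IO+2\Lambda)+\log\Lambda+O(1).
\]
\end{thm}

By (\ref{eq:identity}), where both theorems apply, the information needed to guarantee an advantage above $\eps$ is
\[
\log\binom nk-(1-\eps)(\IO+2\Lambda)+O(\log^2\Lambda).
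\]
At a fixed density the first term grows linearly in $k$, while the amount subtracted does not grow at all. A condition of the form $k\ge c/\eps$ is needed for small $\eps$, because merely avoiding repeated queries gives $\adv_\infty\ge(1-p)/(k+1)$.

\subsection{Two Regimes}

\begin{cor}[Two Regimes]\label{cor:two}
Every joint distribution satisfies
\begin{equation}\label{eq:mirror}
1-\adv\le\frac{H(T\mid F)+O((\log\log\IO)^2)}{\IO+2\log\IO}.
\end{equation}
If $H(T\mid F)\le\IO+\Delta$ with $2\log\IO\le\Delta\le a\IO$, then
\[
\adv\ge2^{-\Delta/2-O(\log^2\Delta)}.
\]
\end{cor}

Inequality (\ref{eq:mirror}) mirrors (\ref{eq:source}). The information one has limits success, and the information one lacks limits failure. The guaranteed advantage declines linearly until the residual uncertainty reaches about $\IO+2\log\IO$. After that, it roughly halves with every two further bits.

\subsection{Shortlists}

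\begin{thm}[Square-Root Law for Shortlists]\label{thm:list}
Let $p^a\le\eps\le c$. If every posterior is supported on at most $M$ targets and $\adv\le\eps$, then
\[
M\ge\frac{2^{-O((\log\log(1/\eps))^2)}}{p\,\eps^2}.
\]
For $k\ge C/\eps$, such a distribution exists with $M=O(p^{-1}\eps^{-2}\log(1/\eps))$.
\end{thm}

The factor between these bounds depends on $\eps$ alone, so the result remains sharp however sparse the targets become.

\section{Examples}

\subsection{Binary Classification}

The classification example of~\cite{famine} has $n=2^{100}$ and $k=\sum_{i\le10}\binom{100}{i}$, and its calculation takes $T$ to be uniform. A uniform $k$-set here has more than $10^{15}$ bits of entropy. Taking $\theta\approx10^{-3}$ in the proof of Lemma~\ref{lem:random} gives a resource that reveals all but $80$ of those bits, yet lets no algorithm shorten the expected search by even one percent.

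\subsection{Cargo Inspection}

Suppose the ledger lists $M$ equally likely plans, where $pM\to\infty$ and $M\le p^{-O(1)}$, and the inspector can open $\lfloor1/p\rfloor$ crates. Random inspection succeeds with probability about $1-1/e$. By Theorem~\ref{thm:list}, she can always add $(pM)^{-1/2-o(1)}$ to the success probability of random inspection. If the shipment is large enough, the smugglers can write a ledger that allows her no more than $(pM)^{-1/2+o(1)}$.

\subsection{Dense Targets}

The square-root law depends on sparseness. Let $\Omega=\mathbb F_2^d$, and let $T$ be uniform on the $M=2^d-1$ complements of linear hyperplanes, so that $p=1/2$. Any $r\le d$ queries lie together in at least $2^{d-r}-1$ hyperplanes. Hence $\adv_r\le2^r/M$, which for fixed $r$ is far below $M^{-1/2}$.

\section{Conclusion}

Dependence between target and resource is necessary for successful search, but it becomes sufficient only when very little uncertainty remains. We have located that point to second order, and found it to be the same for two natural measures of performance. The third-order term remains open: our bounds place it between $-O(\log^2\Lambda)$ and $\log\Lambda+O(1)$. We have also not determined the threshold for small $k$, or for $\eps$ smaller than every power of $p$.

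\section{Appendix: Proofs}

We use Bonami's hypercontractive inequality~\cite[Thm.~9.21]{od}: if $f$ is a polynomial of degree at most $j$ in independent uniform signs and $\ell\ge1$ is an integer, then
\begin{equation}\label{eq:bonami}
\E f^{2\ell}\le(2\ell)^{j\ell}(\E f^2)^\ell .
\end{equation}

Set $C_0=2e^{2t}$ and $K=2(2a+3)(C_0+4/t)$. For a distribution $\mu$ on $k$-sets and $T\sim\mu$, write
\[
\mu[x_1,\dots,x_j]=\Pr(x_1,\dots,x_j\in T).
\]
Call $\mu$ \emph{flat} if $\mu[\omega]\le Kp$ for every $\omega\in\Omega$.

\emph{Setting for Lemmas~\ref{lem:tilt}--\ref{lem:flat}.} The distribution $\mu$ is flat and $p^{a+1}\le\gamma\le2$. Either $\adv_\infty(\mu)\le\gamma$, or $\adv_{r'}(\mu)\le\gamma$ for some $r'\ge r/2$. Put $\ell=\lceil\log(16/\gamma)\rceil$ and $m=\lfloor r/4\rfloor$, so that $t/8\le pm\le t/4$.

The \emph{first round} consists of uniform elements $\omega_1,\dots,\omega_m\in\Omega$ and uniform signs $\sigma_1,\dots,\sigma_m$, independent of each other and of $T$. Let $Q$ be the sequence of those $\omega_i$ with $\sigma_i=-1$, let $|Q|$ be its length, and let
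\[
w(T)=\1_{\{Q\text{ misses }T\}}=\prod_{i:\,\omega_i\in T}\frac{1+\sigma_i}{2}.
\]
For $s:\Omega\to\mathbb R$, let $\bar s$ and $\Var(s)$ be its mean and variance under the uniform distribution, and define
\[
Bs(T)=\frac1k\sum_{\omega\in T}s(\omega)-\bar s .
\]
The symbol $\E_T$ denotes expectation over $T$ alone.

\begin{lem}[Biased Second Round]\label{lem:tilt}
If $s:\Omega\to[-1,1]$ is determined by the first round, then
\[
\E[w(T)Bs(T)]\le C\big(\gamma+\E[Bs(T)^2]\big).
\]
\end{lem}

\begin{proof}
Query $Q$, then make $m$ independent queries from the distribution $P(\omega)=(1+(s(\omega)-\bar s)/2)/n$, then continue uniformly. A query from $P$ misses $T$ with probability $(1-p)(1-\alpha)$, where
\[
\alpha=\frac{p\,Bs(T)}{2(1-p)}.
\]
Since $|Bs|\le2$ and $pm\le t$, for $0\le i\le m$ we have
\begin{equation}\label{eq:taylor}
(1-\alpha)^i\le e^{-i\alpha}\le1-i\alpha+C\,Bs(T)^2 .
\end{equation}

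Suppose $\adv_{r'}(\mu)\le\gamma$. As $|Q|+m\le r'$, every outcome of the first round satisfies
\[
(1-\gamma)(1-p)^{|Q|}\le\E_T[w(1-\alpha)^m].
\]
Take expectations, and use (\ref{eq:taylor}) and $\E w=\E(1-p)^{|Q|}\le1$. This gives $m\,\E[w\alpha]\le\gamma+C\,\E(Bs)^2$, which suffices because $pm\ge t/8$.

Suppose instead that $\adv_\infty(\mu)\le\gamma$. For $s=0$ our algorithm is uniform sampling, with $p\,\E\tau=1$. Comparing with that case,
\begin{align*}
-\gamma&\le\E\Big[w\sum_{i\ge0}p(1-p)^i\big((1-\alpha)^{\min(i,m)}-1\big)\Big]\\
&\le-m'\,\E[w\alpha]+C\,\E(Bs)^2,
\end{align*}
where $m'=\sum_ip(1-p)^i\min(i,m)\ge m(1-p)^m\ge c/p$.
\end{proof}

\begin{lem}[Small Overlaps]\label{lem:overlap}
Let $T,T'$ be independent samples from $\mu$, and let $\rho=|T\cap T'|/k$. Then $\E(\rho-p)^2\le Cp\gamma$.
\end{lem}

\begin{proof}
Define $v(\omega)=\E_T[w(T)\1_{\omega\in T}]/(Kp)$. Flatness gives $0\le v\le1$. Moreover
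\begin{align*}
\E_T[w\,Bv]&=\frac{Kp}{k}\sum_\omega v(\omega)(v(\omega)-\bar v)=K\Var(v),\\
\E_T(Bv)^2&\le\frac1k\sum_\omega\mu[\omega](v(\omega)-\bar v)^2\le K\Var(v).
\end{align*}
Put $V=\E[w\,Bv]$. Lemma~\ref{lem:tilt} with $s=\eta v$ gives $\eta V\le C(\gamma+\eta^2V)$. Choosing $\eta$ to be a small constant shows that $V\le C\gamma$.

Since $B\1_{T'}(T)=\rho-p$, we also have
\[
KpV=\E[w(T)w(T')(\rho-p)]=\E[\varphi(\rho)(\rho-p)],
\]
where $\varphi(\rho)=(1-p+p\rho/2)^m$ is the probability that $Q$ misses $T\cup T'$. On $[0,1]$ we have $\varphi'\ge(pm/2)(1-p)^m\ge c$. By Cauchy--Schwarz, $\E\rho=\frac1k\sum_\omega\mu[\omega]^2\ge p$. Therefore
\[
KpV\ge\E[(\varphi(\rho)-\varphi(p))(\rho-p)]\ge c\,\E(\rho-p)^2.\qedhere
\]
\end{proof}

If $\mu$ is supported on $M$ targets, then $T=T'$ with probability at least $1/M$, so Lemma~\ref{lem:overlap} already gives $\gamma\ge c/(pM)$. To reach the square root we reveal elements of the target one at a time. Given $T$, let $X_1,X_2,\dots$ be independent uniform elements of $T$, and set
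\[
Y_j=\mu[X_1,\dots,X_j]/p,\qquad u_j=\E\sqrt{Y_j}.
\]

\begin{lem}[Revealing One More Element]\label{lem:step}
For $1\le j\le m$,
\[
u_{j+1}\le\sqrt p\,u_j+\sqrt{(Cj\ell)^{2j}\gamma\,u_j}.
\]
\end{lem}

\begin{proof}
For $x\in\Omega^j$ with $\mu[x]>0$, define
\[
\pi_x(\omega)=\frac{\mu[x,\omega]}{\mu[x]},\qquad\rho_x=\frac1k\sum_\omega\pi_x(\omega)^2.
\]
The function $\pi_x$ has mean $p$, so $\rho_x\ge p$. The tuple $X=(X_1,\dots,X_j)$ takes the value $x$ with probability $\mu[x]/k^j$, and given this value $X_{j+1}$ has distribution $\pi_x/k$. Hence
\[
\E[Y_{j+1}\mid X]=Y_j\rho_X=pY_j+\sqrt{Y_j}\,R,
\]
where $R=\sqrt{Y_j}(\rho_X-p)\ge0$. Concavity and subadditivity of the square root, followed by Cauchy--Schwarz, give
\[
u_{j+1}\le\sqrt p\,u_j+\E[Y_j^{1/4}R^{1/2}]\le\sqrt p\,u_j+\sqrt{u_j\,\E R}.
\]
It remains to prove $\E R\le(Cj\ell)^{2j}\gamma$.

For each $j$-subset $S$ of $\{1,\dots,m\}$, write $\omega_S=(\omega_i)_{i\in S}$ and $\sigma_S=\prod_{i\in S}\sigma_i$. We will bias the second round in the direction
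\[
s=\sum_{|S|=j}\sigma_S\sqrt{\mu[\omega_S]/p}\;\pi_{\omega_S},
\]
omitting terms with $\mu[\omega_S]=0$.

\emph{Step 1: the linear term.} The product formula for $w$ gives
\[
\E[w\,\sigma_S\mid T,\omega_S]=2^{-j}(1-p/2)^{m-j}\1_{\omega_S\in T^j}.
\]
Also $\E_T[\1_{x\in T^j}B\pi_x(T)]=\mu[x](\rho_x-p)$, and $\mu[x]/n^j=p^j\Pr(X=x)$. Summing over $S$ and using $\binom mj\ge(m/j)^j$,
\begin{align}
\E[w\,Bs]&=\binom mj\Big(\frac p2\Big)^j\Big(1-\frac p2\Big)^{m-j}\E R\notag\\
&\ge(c/j)^j\,\E R.\label{eq:linear}
\end{align}

\emph{Step 2: the quadratic term.} The quantity $B\pi_x(T)$ is the mean of $\rho-p$ over $T'$, conditioned on $x\in(T')^j$. By Jensen's inequality,
\[
\mu[x]\,B\pi_x(T)^2\le\E_{T'}[\1_{x\in(T')^j}(\rho-p)^2].
\]
The $\sigma_S$ are orthonormal, and $\omega_S\in(T')^j$ has probability $p^j$ for every $T'$. Lemma~\ref{lem:overlap} therefore yields
\begin{equation}\label{eq:quadratic}
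\E(Bs)^2\le\binom mjp^{j-1}\E(\rho-p)^2\le C\gamma,
\end{equation}
since $\binom mjp^j\le e^{t}$.

\emph{Step 3: truncation.} Fix $\omega$ with $\mu[\omega]>0$; at all other elements $s$ vanishes. Let $N_T$ count the indices $i$ with $\omega_i\in T$. Given $\omega_1,\dots,\omega_m$, the value $s(\omega)$ is a polynomial of degree $j$ in the signs. Because $\pi_x^2\le\pi_x$, its second moment is at most
\[
\frac1p\sum_{|S|=j}\mu[\omega_S,\omega]\le K\,\E_T[N_T^j\mid\omega\in T].
\]
For each fixed $T$, the variable $N_T$ is binomial with mean at most $t$. Its moment of order $j\ell$ is thus at most $(j\ell)!\,\E e^{N_T}\le(j\ell)^{j\ell}e^{2t}$. Put $L=2\sqrt K(2j\ell^2)^{j/2}$. By (\ref{eq:bonami}) and Jensen's inequality,
\[
\E(s(\omega)/L)^{2\ell}\le e^{2t}4^{-\ell}\le e^{2t}\gamma^2 .
\]

Let $\tilde s$ be $s/L$ clipped to $[-1,1]$, and let $f=s/L-\tilde s$. Then $|f|\le|s/L|^\ell$, so $\E f(\omega)^2\le e^{2t}\gamma^2$ for every $\omega$. As $T$ is independent of $f$, it follows that $\E(Bf)^2\le4e^{2t}\gamma^2$. Together with (\ref{eq:quadratic}), this gives $\E(B\tilde s)^2\le C\gamma$. Applying Lemma~\ref{lem:tilt} to $\tilde s$,
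\[
\E[w\,Bs]/L\le\E[w\,B\tilde s]+\E|Bf|\le C\gamma .
\]
By (\ref{eq:linear}), $\E R\le CL(j/c)^j\gamma\le(Cj\ell)^{2j}\gamma$.
\end{proof}

\begin{lem}[Entropy of a Flat Posterior]\label{lem:flat}
In the same setting,
\[
H(\mu)\ge\IO+2\log(1/\gamma)-O(\log^2\ell).
\]
\end{lem}

\begin{proof}
Let $J=1+\lceil4(a+1)\ln\ell\rceil$. Since $\ell=O(\IO)$ and $p$ is small, $J\le m$. Let $A=(CJ\ell)^{2J}$, with $C$ at least the constant of Lemma~\ref{lem:step} and large enough that $A\ge\sqrt K$. Then $\log A=O(\log^2\ell)$, and for $j<J$,
\[
\frac{u_{j+1}}{4A\gamma}\le\max\Big\{2\sqrt p\,\frac{u_j}{4A\gamma},\ \sqrt{\frac{u_j}{4A\gamma}}\Big\}.
\]
Put $h_j=\max\{0,\log(u_j/(4A\gamma))\}$. As $\IO\ge4$,
\[
h_{j+1}\le\max\{h_j-\IO/4,\ h_j/2\}.
\]
Flatness gives $u_1\le\sqrt K$, so $h_1\le\min\{\ell,(a+1)\IO\}$. By induction, each step multiplies $h_j$ by at most $1-1/(4(a+1))$. Hence $h_J\le1$, that is, $u_J\le8A\gamma$.

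The set $T$ contains $X_1,\dots,X_J$, so its own probability $\mu(T)$ is at most $pY_J$. By Jensen's inequality,
\[
H(\mu)\ge\IO-2\,\E\log\sqrt{Y_J}\ge\IO-2\log(8A\gamma).\qedhere
\]
\end{proof}

We now remove the assumption of flatness. Let $\mu$ be arbitrary, with advantage $\beta$. While some element has probability greater than $Kp$ of lying in $T$, conditioned on all earlier queries missing, query that element. Stop if a hit has become certain. When working with $\adv_r$, also stop after $\lfloor r/2\rfloor$ queries, in which case we call the procedure \emph{exhausted}.

Let $g$ be the number of queries in this sequence and $Z_i$ the probability that the first $i$ miss. Put $Z=Z_g$ and $\Sigma=Z_1+\dots+Z_g$. Let $\mu'$ be $\mu$ conditioned on $g$ misses, and let $\beta'$ be $\adv_{r-g}(\mu')$ or $\adv_\infty(\mu')$, as appropriate. If $Z=0$, terms with a factor $Z$ are read as zero. Otherwise $\mu'$ is flat unless the procedure is exhausted.

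\begin{lem}[Flattening]\label{lem:greedy}
With this notation,
\begin{align}
H(\mu)&\ge\tfrac12K\IO\,p\Sigma+ZH(\mu'),\label{eq:g1}\\
1-\beta&\le p+C_0\,p\Sigma+Z(1-\beta'),\label{eq:g2}\\
Z\beta'&\le\beta,\qquad Z\ge1-2\beta.\label{eq:g3}
\end{align}
\end{lem}

\begin{proof}
Let $q_i>Kp$ be the conditional probability that query $i$ hits, so $Z_i=(1-q_i)Z_{i-1}$. The binary entropy $H_2$ is concave and vanishes at $1$, so $H_2(q)/(1-q)$ is nondecreasing. At $q=Kp$ it is at least $Kp\IO/2$, because $p$ is small. The chain rule gives
\[
H(\mu)\ge\sum_{i=1}^gZ_{i-1}H_2(q_i)+ZH(\mu'),
\]
and (\ref{eq:g1}) follows.

For the remaining claims, follow the $g$ queries with an optimal algorithm for $\mu'$. For $\adv_r$ this shows that
\[
1-\beta\le Z(1-p)^{-g}(1-\beta').
\]
Now (\ref{eq:g2}) follows from $(1-p)^{-g}\le1+C_0pg$ and $gZ\le\Sigma$. Since $K\ge2$, we have $Z\le(1-p)^{2g}$, so $1-\beta\le\sqrt Z(1-\beta')$. This implies (\ref{eq:g3}).

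For $\adv_\infty$ the same algorithm shows that
\[
1-\beta\le p\sum_{i=0}^{g-1}Z_i+Z(1-\beta'),
\]
which gives (\ref{eq:g2}). Summing $Z_{i-1}-Z_i\ge2pZ_{i-1}$ bounds the first term on the right by $(1-Z)/2$. Thus $\beta\ge(1-Z)/2+Z\beta'$, which gives (\ref{eq:g3}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gain} (Guaranteed Gain)]
Put $G=\IO+2\Lambda$ and $\delta=2^{-\Lambda}$. From $\eps\ge p^a$ we get $\delta\ge p^{a+1}$ and $G\le(2a+3)\IO$. We claim that every $\mu$, whatever its advantage $\beta$, satisfies
\begin{equation}\label{eq:affine}
H(\mu)\ge(1-\beta)G-3\beta/\eps-O(\log^2\Lambda).
\end{equation}
The right side is affine and decreasing in $\beta$. Averaging over the posteriors, whose mean advantage is at most $\eps$, then proves the theorem.

Our choice of $K$ ensures $K\IO/2-C_0G\ge4G/t$. By (\ref{eq:g1}) and (\ref{eq:g2}),
\begin{align*}
H(\mu)-(1-\beta)G\ge{}&-Gp+(4G/t)\,p\Sigma\\
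&+Z\big[H(\mu')-(1-\beta')G\big].
\end{align*}
Here $Gp=O(1)$, so the claim holds if $Z=0$. If the procedure is exhausted, then $p\Sigma\ge pgZ\ge tZ/4$. The last two terms then have a nonnegative sum, and the claim holds again.

Otherwise $\mu'$ is flat. Lemma~\ref{lem:flat} with $\gamma=\beta'+\delta$ gives
\[
H(\mu')\ge G-2\log(1+\beta'/\delta)-O(\log^2\Lambda).
\]
We have $1+\beta'/\delta\le(1+\beta'\IO)(1+\beta'/\eps)$, and $2\log(1+x)\le\min\{x+2,3x\}$ for $x\ge0$. Since $\IO\le G$, it follows that
\[
H(\mu')-(1-\beta')G\ge-3\beta'/\eps-O(\log^2\Lambda).
\]
Multiplying by $Z$ and using $Z\beta'\le\beta$ proves (\ref{eq:affine}).
\end{proof}

\begin{lem}[A Nearly Useless List]\label{lem:random}
Let $0<\gamma\le1/2$ and $k\ge C/\gamma$. There is a joint distribution with $T$ uniform and both advantages at most $\gamma$, in which every posterior is supported on $O(p^{-1}\gamma^{-2}\log(1/\gamma))$ targets.
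\end{lem}

\begin{proof}
For a small constant $c_0$, let $b=\lfloor c_0\gamma k\rfloor\ge1$ and $\theta=b/k\in[c_0\gamma/2,c_0\gamma]$. Choose $N=\lfloor1/(p\theta)\rfloor$ disjoint blocks of $b$ elements in $\Omega$. Put
\[
d=\lceil1/\theta\rceil,\qquad M=\Big\lceil\frac{\ln(e^2/\theta)}{p\,\theta^2}\Big\rceil .
\]
Draw $M$ independent uniform selections of $d$ blocks, and take any $k$-subset of the union of each selection as a candidate target.

A selection avoids $i$ given blocks with probability $z_i=\binom{N-i}{d}/\binom Nd$. Since $d/N\ge p$, we have $z_i\le e^{-pi}$. Also
\begin{align*}
z_r&\ge\Big(1-\frac d{N-r}\Big)^r\ge(1-O(\theta))(1-p)^r,\\
\sum_{i=0}^Nz_i&=\frac{N+1}{d+1}\ge\frac{1-2\theta}p .
\end{align*}

For $1\le i\le N$, let $L_i=i\ln(e^2N/i)$ and $\xi_i=\sqrt{2z_iL_i/M}$. By the Chernoff bound, the fraction of selections avoiding $i$ given blocks is less than $z_i-\xi_i$ with probability at most $e^{-L_i}$. Since
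\[
\sum_{i=1}^N\binom Nie^{-L_i}\le\sum_{i\ge1}e^{-i}<1,
\]
we can fix a list for which this happens for no set of blocks. Any $i$ queries meet at most $i$ blocks, so they miss a uniform entry of the list with probability at least $z_i-\xi_i$.

With $x=pi$, we have
\[
pL_i\le x\ln\frac{e^2}{\theta x}\le(1+x)\ln\frac{e^2}{\theta},
\]
so $\xi_i\le\theta\sqrt{2(1+x)e^{-x}}$. This bound decreases in $x$, and its integral over $x\ge0$ is at most $2\sqrt6\,\theta<5\theta$. Consequently $\adv_r=O(\theta)$ and $\adv_\infty\le7\theta$. Both are at most $\gamma$ if $c_0$ is small enough.

Finally, let $F$ be the image of the list under a uniform permutation of $\Omega$, and let $T$ be a uniform entry of $F$. Then $T$ is uniform on all $k$-sets, and every posterior is a relabeled copy of the distribution just constructed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:drought} (Drought Despite Dependence)]
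Again put $G=\IO+2\Lambda$ and $\delta=2^{-\Lambda}\le\eps$. Take the distribution of Lemma~\ref{lem:random} with $\gamma=\delta$, and let the resource also disclose $T$, independently with probability $\eps-\delta$. The advantage is at most $(\eps-\delta)+\delta=\eps$, and
\[
H(T\mid F)\le(1-\eps+\delta)\big(G+\log\Lambda+O(1)\big).
\]
The result follows because $\delta G=O(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two} (Two Regimes)]
Apply Theorem~\ref{thm:gain} with $\eps=\min\{1,\adv+1/\IO\}$. Then $\log\IO\le\Lambda\le\log(2\IO)$ and $1-\eps\ge1-\adv-1/\IO$, which gives (\ref{eq:mirror}).

For the second claim, let $\eps=2^{-\Delta/2-C_1\log^2\Delta}$ for a constant $C_1$. For small $p$ we have $p^a\le\eps\le1/\IO$ and $\log(1/\eps)\le\Lambda\le\Delta$. If $\adv\le\eps$, Theorem~\ref{thm:gain} would give
\[
H(T\mid F)\ge\IO+\Delta+2C_1\log^2\Delta-O(\log^2\Delta),
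\]
with an implied constant independent of $C_1$. This is a contradiction when $C_1$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list} (Square-Root Law for Shortlists)]
The construction is Lemma~\ref{lem:random}. For the lower bound, choose a posterior with advantage $\beta\le\eps$ and apply Lemma~\ref{lem:greedy}, obtaining $Z\ge1-2\eps$. Exhaustion would force $Z\le(1-2p)^g\le e^{-t/2}$, which is impossible for small $\eps$. Hence $\mu'$ is flat, and $\beta'\le\beta/Z\le2\eps$. Lemma~\ref{lem:flat} with $\gamma=2\eps$ now gives
\begin{align*}
\log M&\ge H(\mu')\\
&\ge\IO+2\log(1/\eps)-O\big((\log\log(1/\eps))^2\big).\qedhere
\end{align*}
\end{proof}

\end{document}
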